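\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
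\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{On the Implicit Bias of Linear Steerable Networks\\ from Almost Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient flow on a linear equivariant steerable network of any depth sends the exponential loss to zero from almost every initialization, provided that an invariant linear classifier separates the data. The predictor then converges in direction to an invariant classifier of maximum margin. The result holds for every compact group and every first layer whose intertwiners span the space of equivariant maps. For the standard first layers, the direction of an $L$-layer network converges at the rate $(\log t)^{-1/L}$, and this rate is sharp. As a consequence, steerable networks and data augmentation can approach their common limit at different speeds. The main tool is a new criterion for the avoidance of saddle points with vanishing Hessian.
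\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the training algorithm decides which of them is returned. For linear networks on separable data, this \emph{implicit bias} takes the form of margin maximization, in a geometry set by the architecture \cite{soudry,gunasekar,yun}.

Equivariant steerable networks \cite{cohen} build a symmetry of the task into the architecture, by expanding each layer in a fixed family of equivariant maps. Chen and Zhu \cite[Theorem 4.1]{chenzhu} determined their implicit bias in the linear case: gradient flow converges in direction to a group-invariant classifier of maximum margin. Their theorem has three restrictions. It \emph{assumes} that the flow reaches a loss below $1$, at which point every training example is already classified correctly. It requires a finite group and one particular first layer, the lifting map. Finally, it gives no rate.

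The first restriction is the hardest to remove. From depth three on, the loss has critical points at which the Hessian vanishes, and the strict-saddle theorem says nothing about them. The usual alternative for fully-connected networks is to use matrix conservation laws between adjacent layers. These laws fail for general families of intertwiners.

In this work we address all three restrictions.
\begin{itemize}
\item \textbf{No hypothesis on the trajectory is needed.} The loss tends to zero from an open set of initializations of full Lebesgue measure. The depth, the widths, the scale of the initialization, and the intertwiners after the first layer are arbitrary.
\item \textbf{The first layer may be any spanning family of intertwiners,} for any compact group and any representations. We identify the norm whose margin is maximized. For lifting maps, and for orthonormal bases with an orthogonal hidden representation, this norm does not depend on the initialization.
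\item \textbf{For these first layers, the directional error is $O((\log t)^{-1/L})$ on every data set separable by an invariant classifier.} A matching lower bound holds for almost every initialization whenever there are fewer samples than invariant dimensions.
\end{itemize}

The first result rests on the fact that the output of a linear network is a harmonic function of its parameters. Near a degenerate saddle, gradient flow therefore contracts volume only at a rate quadratic in the negative curvature, up to an integrable error. We show that such weak contraction cannot attract a set of positive measure (Theorem~\ref{thm:saddle}).

\section{Related work}

\textbf{Implicit biases.} Margin maximization was established for linear predictors in \cite{soudry}, and for several classes of linear networks in \cite{gunasekar,ji2019,yun}. For homogeneous networks that have already fitted the data, the parameters converge in direction to a Karush--Kuhn--Tucker (KKT) point of a margin problem \cite{lyu,ji2020}. For fully-connected linear networks, Ji and Telgarsky \cite{ji2019} proved that the loss vanishes if the initial point is not critical and is no worse than the zero predictor. Nacson et al.\ \cite{nacson} obtained depth-independent orders of convergence for these networks, assuming that the loss is minimized and imposing a spanning condition on the support vectors.

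\textbf{Avoidance of saddle points.} Gradient methods almost surely avoid saddles at which the Hessian has a negative eigenvalue \cite{lee}. Achour, Hryniewicz and Westdickenberg \cite{achour} treat certain non-strict saddles by a blow-up construction. Our criterion is instead an inequality for the Laplacian, and it places no condition on the geometry of the critical set. For fully-connected networks with the square loss, non-strict saddles are the obstacle in the conjecture of almost sure global convergence \cite{chitour,bah}. Conservation laws give convergence under conditions on the imbalance between layers \cite{min,mamun}. We treat scalar outputs only, but use no conservation law.

\textbf{Equivariant neural networks.} Lawrence et al.\ \cite{lawrence} described the bias of linear group-convolutional networks with a non-invariant last layer. Later work compares equivariant architectures with data augmentation through their stationary points \cite{nordenfors,duan}. Our comparison concerns the speed of convergence.

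\textbf{Comparison to Chen and Zhu \cite{chenzhu}.} This is the closest work, and Theorem~\ref{thm:main} contains its main theorem (Remark~\ref{rem:recover}). Once the loss is known to vanish, we identify the limit by their KKT argument, which goes back to \cite{gunasekar}; see also the layerwise optimality results of \cite{vardi}. The main new steps are the convergence from almost every initialization and the sharp rate.

\section{Background and problem setup}
\label{sec:setup}

We follow the setup of \cite{chenzhu}, with a more general group and first layer.

\subsection{Groups and invariant functionals}

Let $G$ be a compact group with Haar probability measure $\mathrm{d}g$, and let $L\ge2$. For $0\le l\le L$, let $\rho_l$ be a continuous representation of $G$ on a finite-dimensional Euclidean space $\CX_l$. We take $\CX_0=\R^{d_0}$, and $\CX_L=\R$ with the trivial action. The representations need not be orthogonal.

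The space $\Hom_G(\rho_{l-1},\rho_l)$ of \emph{intertwiners} consists of the linear maps $\psi$ with $\psi\rho_{l-1}(g)=\rho_l(g)\psi$ for all $g$. The invariant linear functionals on $\CX_l$ form the subspace
\[
\CI_l=\{m\in\CX_l:\rho_l(g)^\top m=m\ \text{ for all } g\in G\}.
\]
Transposing the intertwining relation gives $\psi^\top\CI_l\subset\CI_{l-1}$. We write $\CA=\int_G\rho_0(g)\diff g$ for the averaging map. Its transpose is a projection onto $\CI_0$, the space of invariant predictors.

\subsection{Equivariant steerable networks}

Each layer is given a finite family $\{\psi_l^j\}_{j=1}^{N_l}\subset\Hom_G(\rho_{l-1},\rho_l)$ and trainable coefficients $\bw_l\in\R^{N_l}$. The network is
\[
f(\bx;\BW)=\Psi_L\cdots\Psi_1\bx,\qquad \Psi_l=\sum_{j}w_l^j\psi_l^j,\qquad \BW=(\bw_1,\dots,\bw_L)\in\R^N .
\]
Put $\theta=(\bw_2,\dots,\bw_L)$ and $M(\theta)=(\Psi_L\cdots\Psi_2)^\top\in\CI_1$. The map $M$ is multilinear. For $m\in\CI_1$, define
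\[
B(m)=\big[(\psi_1^1)^\top m,\ \dots,\ (\psi_1^{N_1})^\top m\big]\in\R^{d_0\times N_1},\qquad K(m)=B(m)B(m)^\top .
\]
Then $f(\bx;\BW)=\langle\bx,\CP(\BW)\rangle$, where $\CP(\BW)=B(M(\theta))\,\bw_1\in\CI_0$.

\begin{definition}
The first layer is \emph{complete} if $\range B(m)=\CI_0$ for every nonzero $m\in\CI_1$. It is \emph{isotropic with kernel $K$} if $K$ is positive semidefinite with range $\CI_0$ and
\begin{equation}\label{eq:iso}
B(m)B(\tilde m)^\top=\langle m,\tilde m\rangle K\qquad\text{for all } m,\tilde m\in\CI_1 .
\end{equation}
\end{definition}

An isotropic layer is complete. The next proposition shows that the usual constructions have these properties. All proofs are in the appendix.

\begin{proposition}\label{prop:layers}\leavevmode
\begin{enumerate}[(a)]
\item If $\{\psi_1^j\}$ spans $\Hom_G(\rho_0,\rho_1)$, the first layer is complete.
\item Let $G$ be finite and let $\rho_1$ be the regular representation on $(\R^{d_1})^G$. The lifting map $(\Psi_1\bx)(g)=\bw_1^\top\rho_0(g)^{-1}\bx$, with $\bw_1\in\R^{d_0\times d_1}$, is isotropic with kernel $|G|\,\CA^\top\CA$.
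\item Let $\rho_1$ be orthogonal, and let $\{\psi_1^j\}$ be a Frobenius-orthonormal basis of $\Hom_G(\rho_0,\rho_1)$. Then the first layer is isotropic, and its kernel is the orthogonal projection $\Pi$ onto $\CI_0$.
\end{enumerate}
\end{proposition}

\subsection{Group-invariant binary classification}

Let $S=\{(\bx_i,y_i)\}_{i=1}^n\subset\R^{d_0}\times\{\pm1\}$ be the training set. We study the gradient flow of the exponential loss,
\[
\frac{\mathrm{d}\BW}{\mathrm{d}t}=-\nabla\CL(\BW),\qquad \CL(\BW)=\sum_{i=1}^n\exp\big(-y_if(\bx_i;\BW)\big),
\]
and write $\bbeta(t)=\CP(\BW(t))$. Our standing assumption involves the architecture and the data only.

\begin{assumption}\label{ass}
The first layer is complete, $M$ is not identically zero, and some $\bbeta_0\in\CI_0$ satisfies $y_i\langle\bx_i,\bbeta_0\rangle\ge1$ for all $i$.
\end{assumption}

The last two conditions are necessary for the network to fit $S$. For a positive semidefinite $K$ with range $\CI_0$ and pseudoinverse $K^+$, define the max-margin invariant classifier
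\[
\bbeta^*_K=\arg\min_{\bbeta\in\CI_0}\ \bbeta^\top K^+\bbeta\quad\text{s.t.}\quad y_i\langle\bx_i,\bbeta\rangle\ge1\ \text{ for all } i.
\]
This problem is strongly convex. Its solution is the unique feasible point for which there are multipliers $\alpha_i\ge0$ with
\begin{equation}\label{eq:kkt}
\bbeta_K^*=K\sum_i\alpha_iy_i\bx_i,\qquad \alpha_i\big(y_i\langle\bx_i,\bbeta_K^*\rangle-1\big)=0 .
\end{equation}

\section{Implicit bias from almost every initialization}

Let $\Omega$ be the set of initializations whose trajectory at some time has loss below $n$, the loss of the zero predictor. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item The set $\Omega$ is open, and its complement has \textbf{Lebesgue measure zero}. For every $\BW(0)\in\Omega$, we have $\CL(\BW(t))\to0$.
\item For every $\BW(0)\in\Omega$, we have $\|M(\theta(t))\|\to\infty$, and the limits
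\[
m^\infty=\lim_{t\to\infty}\frac{M(\theta(t))}{\|M(\theta(t))\|},\qquad \bbeta^\infty=\lim_{t\to\infty}\frac{\bbeta(t)}{\|\bbeta(t)\|}
\]
exist. Moreover, $\bbeta^\infty$ is a positive multiple of $\bbeta^*_{K(m^\infty)}$.
\item If the first layer is isotropic with kernel $K$, then for every $\BW(0)\in\Omega$,
\[
\varepsilon(t)\coloneqq\left\|\frac{\bbeta(t)}{\|\bbeta(t)\|}-\frac{\bbeta^*_K}{\|\bbeta^*_K\|}\right\|=O\big((\log t)^{-1/L}\big).
\]
\end{enumerate}
\end{theorem}

In particular, the conclusions hold with probability one for any random initialization with a density. Implied constants may depend on the network, the data, and $\BW(0)$.

\begin{remark}\label{rem:recover}
Every trajectory considered in \cite{chenzhu} starts in $\Omega$. For the lifting map, \eqref{eq:kkt} reads $\bbeta_K^*=\CA^\top\bm\gamma^*$ with $\bm\gamma^*=|G|\sum_i\alpha_iy_i\CA\bx_i$. The vector $\bm\gamma^*$ satisfies the KKT conditions of the hard-margin support vector machine on $\{(\CA\bx_i,y_i)\}$, so we recover the limit found there. In the setting of Proposition~\ref{prop:layers}(c), the limit maximizes the Euclidean margin among invariant predictors, even if $\rho_0$ is not orthogonal.
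\end{remark}

Part (a) is deduced from a general statement about analytic gradient flows. Here $\Delta$ denotes the Laplacian.

\begin{theorem}\label{thm:saddle}
Let $E:\R^N\to\R$ be real analytic, nonconstant, and bounded below. Put
\[
\lambda(\BW)=\max\{0,-\lambda_{\min}(\nabla^2E(\BW))\}.
\]
Let $Z$ be a set of critical points of $E$, each of which has a neighborhood on which
\begin{equation}\label{eq:criterion}
\Delta E\le C_0\big(\lambda^2+\|\nabla E\|\big),
\end{equation}
with $C_0>0$ depending on the point. Then the set of initial points whose gradient flow converges to a point of $Z$ has measure zero.
\end{theorem}

A strict saddle has $\lambda>0$ and satisfies \eqref{eq:criterion} automatically. Lemma~\ref{lem:laplace} shows that \emph{every} critical point of $\CL$ satisfies it, including those with zero Hessian.

The next two examples, both with trivial $G$, show that neither condition on the first layer can simply be deleted from Theorem~\ref{thm:main}.

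\begin{example}[Without completeness, an open set of initializations can fail]
Let $\CX_0=\R^{2\times2}$, with matrix units $E_{jk}$, and let $f(\bx;\BW)=\bw_2^\top\bx\bw_1$. The predictors are the matrices of rank at most one. Give the label $+1$ to the six points $\delta E_{22}+X$, where $X\in\{\pm E_{12},\pm E_{21},2E_{11},-E_{11}\}$ and $\delta>0$. The realizable predictor $E_{22}$ separates them. Where $\beta_{11}\ne0$, the loss equals
\[
e^{-\delta\beta_{12}\beta_{21}/\beta_{11}}\big(2\cosh\beta_{12}+2\cosh\beta_{21}+e^{-2\beta_{11}}+e^{\beta_{11}}\big).
\]
The second factor has its unique minimum at $(\beta_{11},\beta_{12},\beta_{21})=(\frac13\log2,0,0)$. For small $\delta$, the loss at this point is less than its minimum over the surrounding sphere of radius $1/10$. Trajectories whose predictor starts close enough to the center never cross the sphere, so their loss does not tend to zero.
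\end{example}

\begin{example}[Without isotropy, the limit can depend on the initialization]
Let $D_1=\diag(2,1)$, $D_2=\diag(1,2)$, and $f(\bx;\BW)=\sum_{j=1}^2c_jb_j\langle D_j\bx,\mathbf a_j\rangle$. This is a three-layer network whose first layer uses a rescaled standard basis, and $K(m)=m_1^2D_1^2+m_2^2D_2^2$. Train it on the single point $\bx=(1,1)^\top$ with label $+1$. Put $h_j=\langle D_j\bx,\mathbf a_j\rangle$. In the time $\tau=\int_0^t\CL$,
\[
h_j'=5b_jc_j,\qquad b_j'=h_jc_j,\qquad c_j'=h_jb_j .
\]
Suppose that initially $h_1,b_1,c_1>1$ and $|h_2|,|b_2|,|c_2|<1/10$. By comparison, each entry of the first triple is at least $1/(1-\tau)$, so $\tau<1$ for all $t$. Each entry of the second is at most $1/(10-5\tau)\le1/5$ in absolute value. For such initializations in $\Omega$, Theorem~\ref{thm:main}(b) gives $m^\infty=(1,0)^\top$ and $\bbeta^\infty\propto(4,1)^\top$. Exchanging the triples gives $\bbeta^\infty\propto(1,4)^\top$ on another nonempty open set.
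\end{example}

\section{Sharp rates and the comparison with data augmentation}
\label{sec:rates}

We now show that the exponent $1/L$ is optimal, and give a condition under which convergence is faster.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold, with an isotropic first layer.
\begin{enumerate}[(a)]
\item Suppose that some nonzero invariant predictor vanishes on every $\bx_i$, as is always the case if $n<\dim\CI_0$. Then $\varepsilon(t)=\Theta\big((\log t)^{-1/L}\big)$ for almost every initialization.
\item Suppose that, for some multipliers in \eqref{eq:kkt}, no nonzero invariant predictor vanishes on $\{\bx_i:\alpha_i>0\}$. Then $\varepsilon(t)=O(1/\log t)$ for every $\BW(0)\in\Omega$.
\end{enumerate}
\end{theorem}

Part (b) is the steerable counterpart of the rates in \cite{soudry,nacson}. Part (a) shows that depth changes the order of convergence when the data leave an invariant direction undetermined.

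Chen and Zhu proved that, under an orthogonal input action, a steerable network has the same limit as a fully-connected network trained with data augmentation, provided that both fit their data. The proviso can now be removed, and the two methods can be distinguished by their rates.

\begin{corollary}\label{cor:aug}
Let $G$ be finite and $\rho_0$ orthogonal. Let Assumption~\ref{ass} hold, with a first layer as in Proposition~\ref{prop:layers}(b) or (c). Train this network on the \textbf{original} data $S$, and train an $L$-layer linear fully-connected network on the \textbf{augmented} data $\{(\rho_0(g)\bx_i,y_i)\}_{g,i}$. For almost every pair of initializations:
\begin{enumerate}[(a)]
\item the two predictors converge to the same direction;
\item if the condition of Theorem~\ref{thm:sharp}(b) holds and the augmented inputs do not span $\R^{d_0}$, the directional error is $O(1/\log t)$ for the steerable network and $\Theta((\log t)^{-1/L})$ for the fully-connected network.
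\end{enumerate}
\end{corollary}

For instance, part (b) applies when $\mathbb Z_2$ acts by $\diag(1,1,-1,-1)$ and $S$ consists of $(1,0,1,0)^\top$ and $(0,1,1,0)^\top$, both labeled $+1$.

\section{Conclusion and future work}

For linear steerable networks with a complete first layer, separability by an invariant classifier is enough for gradient flow to fit the data and maximize a margin from almost every initialization. With an isotropic first layer, the worst-case directional rate is exactly $(\log t)^{-1/L}$.

Our rates are asymptotic, and we do not bound the time spent near saddle points. For data satisfying neither condition of Theorem~\ref{thm:sharp}, we prove only the upper bound of Theorem~\ref{thm:main}(c). Rates for non-isotropic layers, discrete step sizes, and vector-valued outputs are left for future work.

\begin{thebibliography}{99}\small
\bibitem{achour} E. M. Achour, U. L. Hryniewicz, M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
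\bibitem{mamun} S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 2022.
\bibitem{chenzhu} Z. Chen, W. Zhu. On the implicit bias of linear equivariant steerable networks. arXiv:2303.04198, 2023.
\bibitem{chitour} Y. Chitour, Z. Liao, R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
\bibitem{cohen} T. Cohen, M. Welling. Steerable CNNs. \emph{ICLR}, 2017.
\bibitem{duan} H. Duan, G. Mont\'ufar. Understanding learning invariance in deep linear networks. arXiv:2506.13714.
\bibitem{gunasekar} S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. \emph{NeurIPS}, 2018.
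\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{ji2019} Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
\bibitem{ji2020} Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem{ji2021} Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{lawrence} H. Lawrence, K. Georgiev, A. Dienes, B. Kiani. Implicit bias of linear equivariant networks. \emph{ICML}, 2022.
\bibitem{lee} J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
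\bibitem{lyu} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{min} H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem{nacson} M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. \emph{AISTATS}, 2019.
\bibitem{nordenfors} O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.
\bibitem{rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems \& Control Letters}, 2001.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem{vardi} G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022.
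\bibitem{yun} C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. \emph{ICLR}, 2021.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:setup}}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
\textbf{To prove (a),} take $0\ne m\in\CI_1$ and $\bbeta\in\CI_0$. The vector $a=\|m\|^{-2}\int_G\rho_1(g)m\diff g$ is fixed by $\rho_1$, and $\langle a,m\rangle=1$. Hence $\psi=a\bbeta^\top$ is an intertwiner with $\psi^\top m=\bbeta$. Expanding $\psi$ in the family $\{\psi_1^j\}$ shows that $\bbeta\in\range B(m)$.

\textbf{To prove (b),} note that $\CI_1$ consists of the constant functions on $G$. If $m\equiv a$, then $B(m)^\top\bx=\nabla_{\bw_1}\langle\Psi_1\bx,m\rangle=|G|(\CA\bx)a^\top$. For $\tilde m\equiv\tilde a$, it follows that
\[
\langle B(m)^\top\bx,B(\tilde m)^\top\tilde\bx\rangle=|G|^2\langle a,\tilde a\rangle\langle\CA\bx,\CA\tilde\bx\rangle=|G|\langle m,\tilde m\rangle\langle\CA\bx,\CA\tilde\bx\rangle .
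\]
Also, $\range(\CA^\top\CA)=\range(\CA^\top)=\CI_0$.

\textbf{To prove (c),} observe that $m(\Pi\bx)^\top$ is an intertwiner, because an orthogonal $\rho_1$ fixes every $m\in\CI_1$. Since $(\psi_1^j)^\top m\in\CI_0$, its coordinates in the orthonormal basis are $\langle(\psi_1^j)^\top m,\Pi\bx\rangle=(B(m)^\top\bx)_j$. Parseval's identity gives $\langle B(m)^\top\bx,B(\tilde m)^\top\tilde\bx\rangle=\langle m,\tilde m\rangle\langle\Pi\bx,\Pi\tilde\bx\rangle$.
\end{proof}

\section{Proof of Theorem~\ref{thm:saddle}}

From now on, $c$ and $C$ are positive constants that may change from line to line. Matrix norms are operator norms unless marked $F$. We need the following classical fact.

\begin{lemma}[{\L}ojasiewicz \cite{loj}]\label{lem:loj}
A bounded gradient-flow trajectory of a real analytic function converges to a critical point, and $\int_t^\infty\|\dot\BW\|=O(t^{-\nu})$ for some $\nu>0$.
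\end{lemma}

The tail estimate is the usual consequence of the gradient inequality $\|\nabla E\|\ge c(E-E_\infty)^\vartheta$ near the limit, where one may take $\frac12<\vartheta<1$. It gives $E-E_\infty=O(t^{-1/(2\vartheta-1)})$ and $\int_t^\infty\|\dot\BW\|\le C(E-E_\infty)^{1-\vartheta}$. By Fubini's theorem, the lemma implies
\begin{equation}\label{eq:loglength}
\int_1^\infty(1+\log t)\,\|\dot\BW(t)\|\diff t<\infty .
\end{equation}

Step 1 below is a continuous-time version of the argument of Jin et al.\ \cite{jin} that the region stuck near a strict saddle is thin. The use of Liouville's formula to obtain almost-everywhere statements is in the spirit of \cite{rantzer}. The new point, in Steps 2--4, is that the total volume contraction is finite along almost every trapped trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
The flow $\phi_t$ exists for all $t\ge0$, since $\int_0^t\|\dot\BW\|\le\big(t\,(E(\BW(0))-\inf E)\big)^{1/2}$. Each $\phi_t$ is a diffeomorphism onto its image, so preimages of null sets are null. Cover $Z$ by the interiors of countably many closed balls $U$ on which \eqref{eq:criterion} holds. A trajectory converging to a point of $Z$ stays in one such ball from some integer time on. It therefore suffices to fix $U$ and prove that
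\[
\CT=\{\BW:\phi_t(\BW)\in U\ \text{ for all } t\ge0\}
\]
is null. This set is compact, and $\phi_t(\CT)\subset\CT$.

Let $\kappa>0$ be a Lipschitz constant of $\nabla^2E$ on $U$, and hence of $\lambda$. Put $\eta=1/(4N\kappa)$. For $\BW\in\CT$, define the exit time and its normalization by
\[
T(\BW)=\inf\{t\ge0:\|\phi_t(\BW)-\BW\|\ge\eta\lambda(\BW)/2\},\qquad \chi(\BW)=\lambda(\BW)T(\BW).
\]
Both are Borel functions with values in $[0,\infty]$, and both vanish where $\lambda=0$.

\medskip\noindent\textbf{Step 1: few trajectories stay near a point of negative curvature.}
Let $\mathbf a\in U$ with $\mu=\lambda(\mathbf a)>0$. Let $F(\mathbf a,s)$ be the set of $\BW\in\CT$ such that $\|\phi_t(\BW)-\mathbf a\|\le\eta\mu$ for $0\le t\le s$. We claim that
\begin{equation}\label{eq:thin}
\vol F(\mathbf a,s)\le(2\eta\mu)^Ne^{-\mu s/2}.
\end{equation}
The matrix $H=-\nabla^2E(\mathbf a)$ has largest eigenvalue $\mu$; let $\xi$ be a corresponding eigenvector. Put $h=\mu/(2N)$. At most $N-1$ eigenvalues lie below $\mu$, so some interval $(b,b+h)\subset(\mu/2,\mu)$ contains none.

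Let $\delta(t)$ be the difference of two trajectories starting in $F(\mathbf a,s)$. Integrating the Hessian along the segment between them gives, for $t\le s$,
\[
\dot\delta=(H+R(t))\delta,\qquad\|R(t)\|\le\kappa\eta\mu=h/2 .
\]
Split $\delta=\delta_++\delta_-$ along the eigenvalues of $H$ that are at least $b+h$ and at most $b$, respectively. Then $Q=\|\delta_+\|^2-\|\delta_-\|^2$ satisfies
\[
\tfrac12\dot Q\ge(b+h)\|\delta_+\|^2-b\|\delta_-\|^2-\tfrac h2\|\delta\|^2=(b+\tfrac h2)\,Q .
\]
If $\delta(0)$ is parallel to $\xi$, it follows that $(2\eta\mu)^2\ge Q(s)\ge e^{\mu s}\|\delta(0)\|^2$. Thus every line parallel to $\xi$ meets $F(\mathbf a,s)$ in a set of diameter at most $2\eta\mu e^{-\mu s/2}$. Fubini's theorem gives \eqref{eq:thin}.

\medskip\noindent\textbf{Step 2: $\chi$ is exponentially integrable.}
Apply the Vitali covering lemma to the balls of radius $\eta\lambda(\mathbf a)/20$ centered at the points $\mathbf a\in\CT$ with $\lambda(\mathbf a)>0$. We obtain countably many disjoint balls, with centers $\mathbf a_j$, whose fivefold dilates cover all these points. Write $\mu_j=\lambda(\mathbf a_j)$. The disjoint balls lie in a bounded set, so $\sum_j\mu_j^N<\infty$.

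Suppose that $\chi(\BW)>s>0$, and choose $j$ with $\|\BW-\mathbf a_j\|\le\eta\mu_j/4$. Then $\lambda(\BW)\le\frac32\mu_j$. Hence $T(\BW)>s/(2\mu_j)$, and up to time $T(\BW)$ the trajectory stays within $\frac14\eta\mu_j+\frac34\eta\mu_j$ of $\mathbf a_j$. So $\BW\in F(\mathbf a_j,s/(2\mu_j))$. Summing \eqref{eq:thin} over $j$ gives $\vol\{\chi>s\}\le Ce^{-s/4}$, and therefore
\[
\int_\CT e^{\chi/8}<\infty .
\]

\medskip\noindent\textbf{Step 3: a bound on $\chi$ along almost every trajectory.}
Define
\[
I(t,\BW)=C_0\int_0^t\big(\lambda^2+\|\nabla E\|\big)(\phi_s(\BW))\diff s .
\]
By Liouville's formula and \eqref{eq:criterion}, every $\BW\in\CT$ satisfies
\begin{equation}\label{eq:liouville}
\det D\phi_t(\BW)=\exp\Big(-\int_0^t\Delta E(\phi_s(\BW))\diff s\Big)\ge e^{-I(t,\BW)} .
\end{equation}
For each integer $k\ge1$, a change of variables and the inclusion $\phi_k(\CT)\subset\CT$ give
\[
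\int_\CT\exp\Big(\tfrac18\chi(\phi_k(\BW))-I(k,\BW)\Big)\diff\BW\le\int_\CT e^{\chi/8}.
\]
Multiply by $k^{-2}$ and sum over $k$. The resulting series of integrands is finite almost everywhere. Hence, for almost every $\BW\in\CT$, there is $C_\BW<\infty$ such that
\begin{equation}\label{eq:chi}
\chi(\phi_k(\BW))\le C_\BW+16\log k+8I(k,\BW)\qquad\text{for all integers }k\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 4: $I(\infty,\BW)$ is finite almost everywhere.}
Fix $\BW$ satisfying \eqref{eq:chi}. Define integers $k_0=1$ and $k_{j+1}=k_j+\lfloor T_j\rfloor+1$. Here $T_j,\lambda_j,\chi_j$ denote the values of $T,\lambda,\chi$ at $\phi_{k_j}(\BW)$, which are finite by \eqref{eq:chi}. Let $\ell_j$ be the length of the trajectory on $[k_j,k_{j+1}]$. The definition of $T_j$ gives $\ell_j\ge\eta\lambda_j/2$.

On $[k_j,k_j+T_j]$ we have $\lambda\le2\lambda_j$. The rest of $[k_j,k_{j+1}]$ has duration at most one, and there $\lambda^2\le(\max_U\lambda)(\lambda_j+\kappa\ell_j)\le C\ell_j$. Consequently,
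\[
\int_{k_j}^{k_{j+1}}\big(\lambda^2+\|\nabla E\|\big)\diff t\le4\lambda_j\chi_j+C\ell_j\le C\ell_j(1+\chi_j).
\]
Write $I_j=I(k_j,\BW)$. Inserting \eqref{eq:chi} yields, with $C$ depending on $\BW$ but not on $j$,
\[
1+I_{j+1}\le(1+I_j)\big(1+C\ell_j(1+\log k_j)\big).
\]
By \eqref{eq:loglength}, $\sum_j\ell_j(1+\log k_j)<\infty$. So $I_j$ is bounded, and $I(\infty,\BW)<\infty$.

\medskip\noindent\textbf{Step 5: conclusion.}
For $A\in\mathbb N$ and $\epsilon>0$, put
\[
\CT_A=\{\BW\in\CT:I(\infty,\BW)\le A\},\qquad U_\epsilon=\{\BW\in U:\|\nabla E(\BW)\|<\epsilon\}.
\]
By \eqref{eq:liouville}, $\vol\big(\CT_A\cap\phi_k^{-1}(U_\epsilon)\big)\le e^A\vol U_\epsilon$ for every $k$. By Lemma~\ref{lem:loj}, every trajectory from $\CT$ eventually stays in $U_\epsilon$. Fatou's lemma then gives $\vol\CT_A\le e^A\vol U_\epsilon$. The critical set of a nonconstant analytic function is null, so $\vol U_\epsilon\to0$ as $\epsilon\to0$. Thus every $\CT_A$ is null, and by Step 4 so is $\CT$.
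\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the notation
\[
\bz_i=y_i\bx_i,\qquad q_i=\langle\bz_i,\CP(\BW)\rangle,\qquad p_i=e^{-q_i}/\CL,\qquad \bz=\sum_ip_i\bz_i .
\]
Each $q_i$ is homogeneous of degree $L$ in $\BW$, and is affine in each coordinate separately.

Every $\tilde\bz$ in the convex hull of the $\bz_i$ has $\langle\tilde\bz,\bbeta_0\rangle\ge1$. Completeness then implies $B(m)^\top\tilde\bz\ne0$ for $0\ne m\in\CI_1$. By compactness, there is $c_0>0$, independent of $\BW$, such that
\begin{equation}\label{eq:coercive}
\|B(m)^\top\bz\|\ge c_0\|m\|\qquad\text{for all } m\in\CI_1 .
\end{equation}
Since $\nabla_{\bw_1}\CL=-\CL\,B(M)^\top\bz$, we obtain
\begin{equation}\label{eq:grad}
\|\nabla\CL\|\ge c_0\,\CL\,\|M\| .
\end{equation}
In particular, $\CL$ is nonconstant, and $M=0$ at every critical point.

\begin{lemma}\label{lem:laplace}
The function $E=\CL$ satisfies \eqref{eq:criterion} near each of its critical points.
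\end{lemma}

\begin{proof}
Write $\nabla^2\CL=\Gamma-\Xi$, where
\[
\Gamma=\sum_ie^{-q_i}\nabla q_i\nabla q_i^\top,\qquad \Xi=\sum_ie^{-q_i}\nabla^2q_i .
\]
The matrix $\Gamma$ is positive semidefinite and $\Xi$ has zero diagonal, so $\Delta\CL=\tr\Gamma$. Let $DM$ be the derivative of $M$, which takes values in $\CI_1$. The $(\bw_1,\bw_1)$ block of $\Xi$ is zero, and its $(\bw_1,\theta)$ block is the map $\xi\mapsto\CL\,B(DM\,\xi)^\top\bz$. By \eqref{eq:coercive}, this block has norm at least $c_0\CL\|DM\|$.

Fix a critical point. There $M=0$, so $\nabla_{\bw_1}q_i=0$ and the $\bw_1$ rows of $\Gamma$ vanish.

\emph{Case 1: $DM\ne0$ at the point.} The Hessian has a zero $(\bw_1,\bw_1)$ block and a nonzero $(\bw_1,\theta)$ block, so it is not positive semidefinite. Then $\lambda$ is bounded away from zero nearby, and \eqref{eq:criterion} holds.

\emph{Case 2: $DM=0$ at the point.} The function $\sigma=\|M\|+\|DM\|$ vanishes there. On a bounded neighborhood, $\CL$ is bounded above and away from zero, and $\|\nabla q_i\|\le C\sigma$. Hence $\|\Gamma\|\le\tr\Gamma\le C\sigma^2$. Because $\Xi$ is symmetric with zero trace, $\lambda_{\max}(\Xi)\ge\|\Xi\|/N$. Therefore
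\[
\lambda\ge\lambda_{\max}(\Xi)-\|\Gamma\|\ge c\|DM\|-C\sigma^2 .
\]
Together with \eqref{eq:grad}, this gives $\sigma\le C(\lambda+\|\nabla\CL\|+\sigma^2)$. On a smaller neighborhood the last term can be absorbed, and $\|\nabla\CL\|\le1$. There
\[
\Delta\CL\le C\sigma^2\le C\big(\lambda^2+\|\nabla\CL\|\big).\qedhere
\]
\end{proof}

We also use the following result on homogeneous networks, in the same form as in \cite{chenzhu}.

\begin{lemma}[\cite{lyu,ji2020}]\label{lem:homog}
Suppose that $\CL(\BW(t_0))<1$ for some $t_0$. Then $\|\BW(t)\|\to\infty$ and $\BW(t)/\|\BW(t)\|$ converges. A positive multiple $\widetilde\BW$ of the limit satisfies, for some $\alpha_i\ge0$,
\[
q_i(\widetilde\BW)\ge1,\qquad\widetilde\BW=\sum_i\alpha_i\nabla q_i(\widetilde\BW),\qquad\alpha_i\big(q_i(\widetilde\BW)-1\big)=0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{To prove (a),} note first that $\Omega$ is open, by continuity of the flow. Euler's identity and the inequality $qe^{-q}\le1-e^{-q}$ give
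\begin{equation}\label{eq:norm}
\frac12\frac{\mathrm d}{\mathrm dt}\|\BW\|^2=L\sum_iq_ie^{-q_i}\le L(n-\CL).
\end{equation}
If $\BW(0)\notin\Omega$, the right side is never positive. The trajectory is then bounded, and converges to a critical point by Lemma~\ref{lem:loj}. By Lemma~\ref{lem:laplace} and Theorem~\ref{thm:saddle}, such initializations form a null set.

Now let $\BW(0)\in\Omega$. From some time on, the loss stays below a constant smaller than $n$, and hence $\|\bbeta(t)\|\ge c$. We also have $\|\bbeta\|\le C\|M\|\|\BW\|$, and $\|\BW\|^2\le C(1+t)$ by \eqref{eq:norm}. So \eqref{eq:grad} yields
\[
\frac{\mathrm d}{\mathrm dt}\frac1\CL=\frac{\|\nabla\CL\|^2}{\CL^2}\ge c_0^2\|M\|^2\ge\frac c{1+t}.
\]
Integrating shows that $\CL\to0$.

\medskip\textbf{To prove (b),} apply Lemma~\ref{lem:homog}, which is available by (a). Write $\widetilde\BW=(\tilde\bw_1,\tilde\theta)$ and $\tilde m=M(\tilde\theta)$. Feasibility implies $\CP(\widetilde\BW)\ne0$ and $\tilde m\ne0$. By homogeneity and continuity, $\|M\|\to\infty$, and $m^\infty$ and $\bbeta^\infty$ exist and are the directions of $\tilde m$ and $\CP(\widetilde\BW)$. Stationarity in the first layer reads $\tilde\bw_1=B(\tilde m)^\top\sum_i\alpha_i\bz_i$. Hence
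\[
\CP(\widetilde\BW)=K(m^\infty)\sum_i\|\tilde m\|^2\alpha_i\bz_i .
\]
Together with feasibility and complementary slackness, this is \eqref{eq:kkt} for the kernel $K(m^\infty)$, whose range is $\CI_0$. So $\CP(\widetilde\BW)=\bbeta^*_{K(m^\infty)}$.

\medskip\textbf{To prove (c),} we show that the part of the first layer orthogonal to the max-margin direction stays bounded. Tracking this part is an idea of \cite{ji2019}, and the use of entropy follows the dual viewpoint of \cite{ji2021}. Below, $X\asymp Y$ means $cY\le X\le CY$ for all large $t$. Note that $K(m^\infty)=K$ by \eqref{eq:iso}.

\medskip\noindent\textbf{Step 1: growth rates.}
These estimates are known for homogeneous networks \cite{lyu}; we include the short derivation. Put $r=\|\BW\|$ and $\Lambda=-\log\CL$. We have $\min_iq_i-\log n\le\Lambda\le\min_iq_i$, so Lemma~\ref{lem:homog} gives
\[
q_i\asymp\Lambda\asymp\|\bbeta\|\asymp r^L,\qquad\|M\|\asymp r^{L-1}.
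\]
Fix a large time $t_1$, let $\tau=\int_{t_1}^t\CL$, and denote derivatives in $\tau$ by primes. Then $\BW'=\nabla\Lambda=\sum_ip_i\nabla q_i$ and $rr'=L\sum_ip_iq_i$. By homogeneity,
\begin{equation}\label{eq:speeds}
r'\asymp\|\BW'\|\asymp r^{L-1},\qquad\|M'\|\le Cr^{2L-3}.
\end{equation}
If $L\ge3$, it follows that $\tau$ stays bounded as $t\to\infty$. If $L=2$, then $\tau\to\infty$ and $r\ge e^{c\tau}$.

Moreover, $\frac{\mathrm d}{\mathrm dt}e^\Lambda=\|\BW'\|^2\asymp\Lambda^{2-2/L}$. For large $t$ this gives $\frac{\mathrm d}{\mathrm dt}e^\Lambda\ge c$ and $\frac{\mathrm d}{\mathrm dt}e^{\Lambda/2}\le C$. Hence
\begin{equation}\label{eq:r}
r^L\asymp\Lambda\asymp\log t .
\end{equation}

\medskip\noindent\textbf{Step 2: a change of coordinates.}
Let $K^{-1/2}$ be the inverse of $K^{1/2}$ on $\CI_0$. Put $\zeta_i=K^{1/2}\bz_i$ and $\zeta=\sum_ip_i\zeta_i$. Define a linear map $A:\CI_1\to\CI_0$, depending on $\bw_1$, and a vector $b$ by
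\[
Am=K^{-1/2}B(m)\bw_1,\qquad b=AM=K^{-1/2}\bbeta .
\]
Then $q_i=\langle\zeta_i,b\rangle$. Since $\dot\bw_1=\CL B(M)^\top\bz$, isotropy gives, for all $t\ge0$,
\begin{equation}\label{eq:A}
\dot A=\CL\,\zeta M^\top,\qquad\text{that is,}\qquad A'=\zeta M^\top .
\end{equation}

By \eqref{eq:kkt}, the vector $b^*=K^{-1/2}\bbeta_K^*$ equals $\sum_i\alpha_i\zeta_i$, and $\|b^*\|^2=\sum_i\alpha_i$. Let $\gamma=1/\|b^*\|$ and $u=\gamma b^*$, so that $\langle\zeta_i,u\rangle\ge\gamma$ for all $i$. Let $\CQ$ be the polytope of probability vectors $\pi$ with $\sum_i\pi_i\zeta_i=\gamma u$. It contains $\gamma^2\alpha$. Finally, put
\[
P=\mathrm{Id}-uu^\top,\qquad V=PA,\qquad v=Pb=VM,\qquad s=\langle b,u\rangle .
\]
By (b), $b/\|b\|\to u$, so we may assume that $s>0$ for $t\ge t_1$. The map $x\mapsto K^{1/2}x/\|K^{1/2}x\|$ is bi-Lipschitz on the unit sphere of $\CI_0$. Therefore
\begin{equation}\label{eq:eps}
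\varepsilon(t)\asymp\|v\|/\|b\|\asymp\|v\|/r^L .
\end{equation}

\medskip\noindent\textbf{Step 3: $V$ is bounded when $L\ge3$.}
Let $\Ent(p)=-\sum_ip_i\log p_i$ and $J=\gamma s-\Lambda$. We have $q_i=\Lambda-\log p_i$. Averaging this identity against $p$ and against any $\pi\in\CQ$, and using Gibbs' inequality, gives
\begin{equation}\label{eq:J}
\langle\zeta,b\rangle=\Lambda+\Ent(p),\qquad J=-\sum_i\pi_i\log p_i\ge\Ent(\pi)\ge0 .
\end{equation}
By \eqref{eq:A} and $\langle\zeta,u\rangle\ge\gamma$,
\begin{equation}\label{eq:V}
\tfrac12\big(\|V\|_F^2\big)'=\langle\zeta,v\rangle=\langle\zeta,b\rangle-s\langle\zeta,u\rangle\le\Ent(p)-J\le\log n .
\end{equation}
Thus $\|V\|_F^2\le C(1+\tau)$ for every $L\ge2$. When $L\ge3$, $\tau$ is bounded, and so is $V$.

\medskip\noindent\textbf{Step 4: $V$ is bounded when $L=2$.}
Put $\be=\zeta-\gamma u$. Hoffman's bound \cite{hoffman} states that the distance from a point to the nonempty solution set of a fixed linear system of equations and inequalities is at most a constant times the violation of the system. It provides $\pi\in\CQ$ with $\|p-\pi\|\le C\|\be\|$. The function $x\log x$ is $\frac12$-H\"older on $[0,1]$, so \eqref{eq:J} and \eqref{eq:V} give
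\begin{equation}\label{eq:V2}
\tfrac12\big(\|V\|_F^2\big)'\le\Ent(p)-\Ent(\pi)\le C\|\be\|^{1/2}.
\end{equation}
We show that the right side is integrable. Since $\Lambda'=\langle\zeta,b'\rangle$ and $b'=\|M\|^2\zeta+AM'$,
\[
J'=-\|M\|^2\langle\be,\zeta\rangle-\langle\be,AM'\rangle .
\]
In the first term, $\langle\be,\zeta\rangle=\|\be\|^2+\gamma\langle\be,u\rangle\ge\|\be\|^2$. For the second term, let $\omega=\gamma/\langle\zeta,u\rangle\in(0,1]$, so that $\be=(1-\omega)\zeta+\omega P\be$. We have $\langle\zeta,AM'\rangle=\langle\nabla_\theta\Lambda,\theta'\rangle=\|\theta'\|^2\ge0$. Hence
\[
\langle\be,AM'\rangle\ge\omega\langle\be,VM'\rangle\ge-\|\be\|\,\|V\|\,\|M'\| .
\]
Young's inequality, \eqref{eq:speeds} with $L=2$, and Step 3 now give
\[
J'\le-\tfrac12\|M\|^2\|\be\|^2+\frac{\|V\|^2\|M'\|^2}{2\|M\|^2}\le-cr^2\|\be\|^2+C(1+\tau).
\]
As $J\ge0$, it follows that $\int_0^\tau r^2\|\be\|^2\le C(1+\tau)^2$. Using $r\ge e^{c\tau}$ and H\"older's inequality, we obtain for every integer $k\ge0$
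\[
\int_k^{k+1}\|\be\|^{1/2}\diff\tau\le\Big(\int_k^{k+1}\|\be\|^2\diff\tau\Big)^{1/4}\le C(2+k)^{1/2}e^{-ck/2}.
\]
These bounds are summable, so $V$ is bounded by \eqref{eq:V2}.

\medskip
For every $L\ge2$ we therefore have $\|v\|\le\|V\|\|M\|\le Cr^{L-1}$. By \eqref{eq:eps} and \eqref{eq:r}, $\varepsilon(t)\le C/r\le C(\log t)^{-1/L}$.
\end{proof}

\section{Proofs in Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We keep the notation of the preceding proof. A predictor $\bbeta\in\CI_0$ vanishes on $\bx_i$ exactly when $K^{-1/2}\bbeta$ is orthogonal to $\zeta_i$.

\textbf{To prove (a),} choose a unit vector $\xi\in\CI_0$ orthogonal to every $\zeta_i$, and hence to $u$. By \eqref{eq:A}, the vector $a_0=A^\top\xi\in\CI_1$ is constant for $t\ge0$. Thus
\[
\|v\|\ge|\langle\xi,b\rangle|=|\langle a_0,M\rangle| .
\]
If $\langle a_0,m^\infty\rangle\ne0$, then $\|v\|\ge cr^{L-1}$ for large $t$. Equations \eqref{eq:eps} and \eqref{eq:r} then give the lower bound, and Theorem~\ref{thm:main}(c) gives the upper bound. It remains to show that the Borel set
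\[
\mathcal N=\{\BW(0)\in\Omega:\langle a_0,m^\infty\rangle=0\}
\]
is null.

For $a\in\CI_1$, translate $\bw_1$ by $\iota(a)=B(a)^\top K^{-1/2}\xi$ and leave $\theta$ fixed. By \eqref{eq:iso}, this replaces $A$ with $A+\xi a^\top$. In particular, the linear map $\iota$ is injective. The translation changes none of the functions $q_i$, so it commutes with the gradient flow. It therefore preserves $\Omega$, the curve $\theta(t)$, and the unit vector $m^\infty$, while it replaces $a_0$ with $a_0+a$. Hence $\mathcal N$ meets each coset of $\iota(\CI_1)\times\{0\}$ in at most an affine hyperplane of that coset. By Fubini's theorem, $\mathcal N$ is null.

\textbf{To prove (b),} let $\pi=\gamma^2\alpha$. The vectors $\zeta_i$ with $\pi_i>0$ span $\CI_0$, and each satisfies $\langle\zeta_i,u\rangle=\gamma$. Let $x\in\CI_0$ be nonzero and orthogonal to $u$. The numbers $\langle\zeta_i,x\rangle$ with $\pi_i>0$ have $\pi$-average zero and are not all zero, so one of them is negative. For these indices we also have $\Lambda\le q_i=\gamma s+\langle\zeta_i,v\rangle$. By compactness of the unit sphere, there is $c_1>0$ with
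\[
J\ge\max_{i:\,\pi_i>0}\big(-\langle\zeta_i,v\rangle\big)\ge c_1\|v\| .
\]
Now $v'=\|M\|^2P\zeta+VM'$, and $V$ is bounded. By \eqref{eq:V} and \eqref{eq:speeds},
\[
\tfrac12\big(\|v\|^2\big)'\le\|M\|^2\big(\log n-c_1\|v\|+C\|v\|/r\big).
\]
Once $C/r\le c_1/2$, the right side is negative whenever $\|v\|>2(\log n)/c_1$. So $v$ is bounded, and \eqref{eq:eps} and \eqref{eq:r} give $\varepsilon(t)=O(1/\log t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aug}]
Since $\rho_0$ is orthogonal, $\CA=\Pi$, and the kernel of the steerable network is a positive multiple of $\Pi$. By Theorem~\ref{thm:main}, for almost every initialization its limit is the direction of the invariant vector of least Euclidean norm satisfying the margin constraints on $S$.

The fully-connected network is a steerable network for the trivial group, with kernel $\mathrm{Id}$, and $\bbeta_0$ separates the augmented data. Theorem~\ref{thm:main} therefore applies to it as well. For almost every initialization, its limit is the direction of the vector of least norm satisfying the augmented constraints. Each $\rho_0(g)^\top$ preserves both the norm and these constraints, so this unique minimizer is invariant. On invariant vectors the augmented constraints coincide with the original ones, which proves (a).

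Part (b) follows by applying Theorem~\ref{thm:sharp}(b) to the steerable network and Theorem~\ref{thm:sharp}(a) to the fully-connected network.
\end{proof}

\end{document}
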